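# A Sharp Worst-Case Trade-off between Price Consistency and Day-Ahead Deliverability in Stochastic Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic clearing formulation of Zavala, Kim, Anitescu, and Birge is stated to give small price distortions and a day-ahead schedule that automatically respects physical limits. We show that the second property fails, and we determine the cost of restoring it. We consider lossless DC networks and all designs that use marginal prices in real time, leave price-taking players no lost opportunity cost, and fund transmission rights in expectation. Let $\Delta$ bound the incremental bids, let $\nu$ be the ratio of installed capacity to the smallest line rating, and allow day-ahead flows of $\rho$ times the ratings, where $1\le\rho<\nu/2$. The best worst-case guarantee on the spread of the distortions across nodes is exactly $\Delta\nu/\rho^2$ for $\rho\le2$, $\Delta\nu/(4(\rho-1))$ for $2\le\rho\le1+\nu/4$, and $\Delta(2-4(\rho-1)/\nu)$ beyond that. The lower bound holds on every graph with a cycle, for suitable susceptances and ratings, under independent uncertainty. On radial networks, distortion at most $\Delta$ is achievable without overload. Among convex deviation costs that are common to all players and vanish only at zero, only quadratic ones avoid worst-case growth linear in $\nu$.

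## 1. Introduction

A day-ahead market produces prices and a schedule. The independent system operator (ISO) wants the prices to be close to expected real-time prices, since a predictable premium favors one side of the market. It also wants a schedule that the network could deliver, since players make physical preparations on that basis.

Zavala et al. (2017) proposed a formulation intended to meet both goals. They removed the day-ahead capacity and flow limits, bounded the price distortions in terms of the incremental bids, and stated that the removed limits are redundant (Theorems 3 and 7; we follow the numbering of the 2015 arXiv version).

The two goals are in fact in conflict. Piecewise linear deviation costs draw each player's day-ahead quantity toward a quantile of its real-time quantity. Quantiles do not add, so together these quantities can overload a line that is never congested in real time. Holding the players back requires a premium comparable to the incremental bids. A loop in the network can then magnify this premium by a factor proportional to the size of the market.

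### 1.1. Previous Work

Pritchard et al. (2010) introduced stochastic clearing with a network-constrained first stage and proved revenue adequacy in expectation. Zavala et al. (2017) observed numerically that day-ahead limits can create a distortion, but did not determine its possible size. Morales and Pineda (2017) proved price consistency in a stylized two-stage market. Khazaei et al. (2017) used quadratic deviation costs, for which day-ahead quantities are means and prices are consistent.

The closest work on deliverability is that of Bjørndal et al. (2016), who examine how efficiency changes when day-ahead flow and balance constraints are relaxed. Zakeri et al. (2019) remove the physical first-stage constraints and settle at real-time prices. Cory-Wright et al. (2018), Kazempour et al. (2018), and Ariyarathne and Gangammanavar (2023) obtain guarantees that hold scenario by scenario, including, in the last case, a distortion bound. To our knowledge, no earlier work gives a lower bound on distortion that applies across market designs.

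We use three classical ideas. Simultaneously feasible transmission rights are funded by congestion rents (Hogan 1992, Philpott and Pritchard 2004). Loop flows can push nodal prices outside the range of the bids, which practitioners call the spring washer effect (see Wu et al. 1996, Baker and Gangammanavar 2024). Finally, squared error is essentially the only loss that depends on the error alone and elicits the mean (Savage 1971).

### 1.2. Contributions of This Work

We determine the exact worst-case relation between day-ahead overload and the spread of the distortions, over all designs with the three properties listed in the abstract (Theorems 1 and 2). This also determines the worst-case maximum distortion to within $\Delta$. We show that, among common convex deviation costs vanishing only at zero, only quadratic ones remove the conflict (Theorem 3). We also show that distortion at most $\Delta$ is achievable if the network is radial or transmission rights need not be funded (Theorem 4).

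Sections 2–4 give the setting, formulations, and metrics. Section 5 contains the results. Section 6 gives two small systems, the first of which refutes the redundancy theorems, and Section 7 concludes.

## 2. Market Setting

The network is a connected simple graph with nodes $\mathcal N$ and lines $\mathcal L$. Line $\ell$ has susceptance $B_\ell>0$ and deterministic rating $\bar F_\ell>0$. Phase angles are unconstrained. A balanced injection vector $q$ produces the flow $H_\ell q$, where $H$ is the matrix of shift factors. A unit transfer produces an acyclic flow, which decomposes into paths of total weight one. Hence
$$|H_{\ell n}-H_{\ell n'}|\le1,\qquad |H_\ell q|\le\|q\|_1/2. \tag{1}$$
The feasible injections form the set
$$\mathcal P=\{q:\ \mathbf 1^\top q=0,\ |H_\ell q|\le\bar F_\ell\ \text{ for all }\ell\in\mathcal L\}.$$

There is at least one supplier and at least one consumer. Player $k$ is located at node $n(k)$ and has installed capacity $c_k>0$. Quantities are signed injections, with range $I_k=[0,c_k]$ for a supplier and $I_k=[-c_k,0]$ for a consumer. There are finitely many scenarios $\omega$, each of positive probability. The *availability* of player $k$ is $A_k(\omega)\in I_k$, and $I_k(\omega)$ is the closed interval between $0$ and $A_k(\omega)$.

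The day-ahead quantity is $x_k$ and the real-time quantity is $X_k(\omega)\in I_k(\omega)$. Their nodal sums are the vectors $p$ and $P(\omega)$. As in Theorem 1 of Zavala et al. (2017), the player's cost is
$$C_k=\alpha_kX_k+R_k(X_k-x_k),\qquad R_k(y)=\Delta_k^+y_++\Delta_k^-y_-, \tag{2}$$
with incremental bids $\Delta_k^\pm>0$. Section 5.3 allows other convex functions $R_k\ge0$ with $R_k(0)=0$. All definitions and lemmas apply to those as well.

Put
$$V=\sum_kc_k,\qquad F=\min_\ell\bar F_\ell,\qquad \nu=V/F.$$
A market with costs (2) has *parameters* $(\Delta,\tau,\nu)$ if, in addition,
$$\Delta_k^\pm\le\Delta,\qquad \frac{\Delta_k^\pm}{\Delta_k^++\Delta_k^-}\le\tau\qquad\text{for all }k.$$
Here $\tau\in[1/2,1]$. The value $\tau=1/2$ means symmetric incremental bids, and $\tau=1$ imposes no restriction.

## 3. Clearing Formulations

### 3.1. General Designs

Given $x$ and $\omega$, the real-time market minimizes $\sum_kC_k$ subject to $X_k\in I_k(\omega)$ and $P\in\mathcal P$. By convex duality, a feasible $X(\omega)$ is optimal with marginal prices $\Pi(\omega)$ exactly when
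$$X_k(\omega)\ \text{maximizes}\ (\Pi_{n(k)}(\omega)-\alpha_k)X-R_k(X-x_k)\ \text{over}\ I_k(\omega), \tag{3a}$$
$$P(\omega)\ \text{maximizes}\ -\Pi(\omega)^\top q\ \text{over}\ \mathcal P. \tag{3b}$$

**Definition 1 (Outcome).** An *outcome* is a tuple $(x,X,\pi,\Pi)$ that satisfies (3), $x_k\in I_k$, and $\sum_kx_k=0$. The schedule $x$ and the day-ahead nodal prices $\pi$ may be chosen by any rule.

### 3.2. Stochastic Formulation

For $\rho\ge1$, problem $\mathrm{SC}(\rho)$ is
$$\begin{aligned}\min\quad&\textstyle\sum_k\mathbb E[C_k]\\ \text{s.t.}\quad&p=q&&(\pi)\\ &P(\omega)-p=Q(\omega)-q&&(\mathbb P(\omega)\Pi(\omega))\\ &x_k\in I_k,\quad X_k(\omega)\in I_k(\omega),\quad q\in\rho\mathcal P,\quad Q(\omega)\in\mathcal P.\end{aligned}$$
The case $\rho=1$ is essentially the formulation of Pritchard et al. (2010). The feasible set is a nonempty polytope and the objective is finite and convex, so primal-dual solutions exist. By (1), the day-ahead line limits are vacuous when $\rho\ge\nu/2$.

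## 4. ISO Performance Metrics

### 4.1. Pricing Consistency

**Definition 2 (Distortion).** The distortion at node $n$ is $M_n=\pi_n-\mathbb E[\Pi_n]$. The *maximum distortion* and the *spread* are
$$M_{\max}=\max_n|M_n|,\qquad S=\max_nM_n-\min_nM_n.$$

The spread is the largest expected profit per unit from a virtual trade between two nodes. We abbreviate $M_{n(k)}$ to $M_k$.

### 4.2. Player Incentives

Player $k$ is paid $\pi_{n(k)}x_k+\Pi_{n(k)}(X_k-x_k)$. Its expected profit is
$$M_kx_k+\mathbb E\big[(\Pi_{n(k)}-\alpha_k)X_k-R_k(X_k-x_k)\big]. \tag{4}$$

**Definition 3 (Lost Opportunity Cost and Uplift).** The *lost opportunity cost* $\Lambda$ is the total amount by which the players could increase (4), at fixed prices, by choosing other $x_k\in I_k$ and $X_k(\omega)\in I_k(\omega)$. The *uplift* $U$ is the sum of the negative parts of (4).

Zero quantities earn zero profit, so $0\le U\le\Lambda$.

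### 4.3. Revenue Adequacy and Deliverability

The ISO's expected revenue is $\mathrm{Rev}=-M^\top p-\mathbb E[\Pi^\top P]$. A portfolio of financial transmission rights with net injection $q$ is paid $-\pi^\top q$.

**Definition 4 (Admissibility).** An outcome *funds transmission rights* if $\mathrm{Rev}\ge-\pi^\top q$ for every $q\in\mathcal P$. It is *$\rho$-deliverable* if $p\in\rho\mathcal P$. It is *$\rho$-admissible* if it has both properties and $\Lambda=0$.

The case $q=0$ is ordinary revenue adequacy. Funding is required only in expectation, and it may draw on the revenue of both settlements.

## 5. Limits of Consistent Pricing

For $1\le\rho<\nu/2$, define
$$\Psi_\tau(\rho,\nu)=\max_{2/\nu\le r\le1/\rho}\ \nu r\Big(1-\frac{(\rho-1)r}{\tau}\Big)_+ . \tag{5}$$
Carrying out the maximization gives three branches:
$$\Psi_\tau(\rho,\nu)=\begin{cases}\dfrac\nu\rho\Big(1-\dfrac{\rho-1}{\tau\rho}\Big),&\rho\le\dfrac2{2-\tau},\\[2ex] \dfrac{\tau\nu}{4(\rho-1)},&\dfrac2{2-\tau}\le\rho\le1+\dfrac{\tau\nu}4,\\[2ex] \Big(2-\dfrac{4(\rho-1)}{\tau\nu}\Big)_+,&\rho\ge1+\dfrac{\tau\nu}4.\end{cases}$$
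On the first branch $\rho-1\le\tau\rho/2<\tau\nu/4$, so it does not overlap the third.

### 5.1. Upper Bounds

**Lemma 1.** *Every primal-dual solution of $\mathrm{SC}(\rho)$ is a $\rho$-admissible outcome in which $p$ maximizes $-M^\top q$ over $\rho\mathcal P$. For $0\le t\le1$ it satisfies*
$$(\rho-t)FS\le-\sum_kM_k\big(x_k-t\,\mathbb E[X_k]\big). \tag{6}$$

*Proof.* The partial Lagrange function equals $M^\top q+\mathbb E[\Pi^\top Q]$ minus the sum of the profits (4). It is separable, and a primal-dual solution minimizes each term. This gives $\Lambda=0$, conditions (3), and the stated maximality of $p$. For $q\in\mathcal P\subseteq\rho\mathcal P$, we then have
$$-\pi^\top q=-M^\top q-\mathbb E[\Pi^\top q]\le\mathrm{Rev}. \tag{7}$$

By the maximality of $p$ and linear programming duality,
$$M=\lambda\mathbf 1-\sum_\ell\mu_\ell H_\ell^\top,\qquad \mu_\ell H_\ell p=\rho|\mu_\ell|\bar F_\ell$$
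for some $\lambda$ and $\mu$. By (1), $S\le\sum_\ell|\mu_\ell|$. Since $\mathbb E[P]\in\mathcal P$,
$$-M^\top(p-t\,\mathbb E[P])\ge(\rho-t)\sum_\ell|\mu_\ell|\bar F_\ell\ge(\rho-t)FS.\qquad\square$$

**Theorem 1.** *Consider a market with parameters $(\Delta,\tau,\nu)$, and let $1\le\rho<\nu/2$. Assume that $\rho\le1+\tau\nu/4$ or that $\tau=1$. Every primal-dual solution of $\mathrm{SC}(\rho)$ satisfies*
$$S\le\Psi_\tau(\rho,\nu)\,\Delta,\qquad M_{\max}\le(\Psi_\tau(\rho,\nu)+1)\,\Delta.$$

*Proof.* Scale prices so that $\Delta=1$. Each $x_k$ maximizes $M_kx-\mathbb E[R_k(X_k-x)]$ over $I_k$. Thus $x_k$ is the upper endpoint of $I_k$ if $M_k>1$, and the lower endpoint if $M_k<-1$. In both cases $-M_kx_k\le0$.

Balance prevents all players from being at their upper endpoints, or all at their lower endpoints. Hence $\min_nM_n\le1$ and $\max_nM_n\ge-1$, which gives $M_{\max}\le S+1$. It remains to bound $S$.

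Let $z_k=x_k-\mathbb E[X_k]$. If $z_k>0$, then $x_k$ is not the lower endpoint, so the left derivative of the player's objective is nonnegative:
$$M_k+\Delta_k^+\mathbb P(X_k\ge x_k)-\Delta_k^-\mathbb P(X_k<x_k)\ge0.$$
It follows that
$$z_k\le c_k\,\mathbb P(X_k<x_k)\le c_k\frac{\Delta_k^++M_k}{\Delta_k^++\Delta_k^-}.$$
If $z_k<0$, the symmetric argument gives $|z_k|\le c_k(\Delta_k^--M_k)/(\Delta_k^++\Delta_k^-)$. Put $b_k=-M_k\operatorname{sign}(z_k)$. Using $\Delta_k^\pm\le1$ and $|z_k|\le c_k$, we obtain
$$|z_k|\le\tau c_k(1-b_k)\ \text{ if }b_k>0,\qquad |z_k|\le c_k(1-b_k)\ \text{ always}. \tag{8}$$

In particular, $-M_kz_k\le\tau c_k|M_k|(1-|M_k|)_+$. Also, $-M_kx_k$ is at most $c_k|M_k|$, and it is nonpositive when $|M_k|>1$. Since $x_k-t\,\mathbb E[X_k]=(1-t)x_k+tz_k$, inequality (6) yields
$$(\rho-t)S\le\nu\max_{0\le\beta\le1}\beta\,[\,1-t+t\tau(1-\beta)\,]. \tag{9}$$

*First branch.* Let $\beta^*=1-(\rho-1)/(\tau\rho)\in[1/2,1]$, and take $t=1/(1-\tau+2\tau\beta^*)$. Then $t\le1$ and $t<\rho$. The concave quadratic in (9) is stationary at $\beta^*$, where its value is $\beta^*(\rho-t)/\rho$. Hence $S\le\nu\beta^*/\rho$.

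*Second branch.* Take $t=1$. The maximum in (9) is $\tau/4$, so $S\le\tau\nu/(4(\rho-1))$.

*Third branch, with $\tau=1$.* Suppose $S>0$. Let $Z=\sum_k|z_k|$ and $W=-\sum_kM_kz_k$. From (6) and $\sum_kz_k=0$,
$$(\rho-1)FS\le W\le SZ/2.$$
Thus $Z/V\ge\zeta_0:=2(\rho-1)/\nu\ge1/2$. By (8) and the Cauchy–Schwarz inequality,
$$W=\sum_kb_k|z_k|\le Z-\sum_k\frac{z_k^2}{c_k}\le Z-\frac{Z^2}V\le V\zeta_0(1-\zeta_0).$$
Dividing by $(\rho-1)F=V\zeta_0/2$ gives $S\le2(1-\zeta_0)$. $\square$

### 5.2. Lower Bounds on Networks with Loops

Fix a connected graph with a cycle. Let $u,w,s$ be consecutive nodes of the cycle, and let $e$ be the line from $u$ to $w$. Take $w$ as the reference node, so that $H_{ew}=0$.

**Lemma 2.** *For any $h,\phi\in(0,1)$, there are positive susceptances with $H_{eu}=h$ and $H_{es}=\phi h$.*

*Proof.* Let $\psi$ be the potential, grounded at $w$, of a unit current from $u$ to $w$. Symmetry of the Laplacian gives $H_{en}=B_e\psi_n$. The function $\psi/\psi_u$ minimizes the Dirichlet energy among functions equal to $1$ at $u$ and $0$ at $w$. It does not depend on $B_e$, and it is continuous in the other susceptances.

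Let $B_{sw}\to\infty$. Comparison with the indicator of $\{u\}$ shows that the energy stays bounded, so $\psi_s/\psi_u\to0$. Alternatively, let the susceptances tend to infinity on the part of the cycle that joins $s$ to $u$ and avoids $w$. Comparison with the indicator of $\mathcal N\setminus\{w\}$ then gives $\psi_s/\psi_u\to1$. Some intermediate choice therefore gives $\psi_s/\psi_u=\phi$.

Finally, $H_{eu}=B_e/(B_e+B')$, where $B'>0$ is the effective conductance between $u$ and $w$ without $e$. Choose $B_e$ to make this equal to $h$. $\square$

We use these susceptances and write $a=\phi h$. Line $e$ has rating $F\le V$, and all other lines have rating $K\ge V$. Each $R_k$ is $\Delta$-Lipschitz on $[-c_k,c_k]$. Suppliers bid $\alpha_k=\Delta$ and consumers bid $\alpha_k=4\Delta$.

The next lemma shows that funding magnifies a premium between $s$ and $w$ by the factor $1/\phi$.

**Lemma 3.** *In such a market, every outcome that funds transmission rights satisfies*
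$$\big|(M_w-M_s)-\phi(M_w-M_u)\big|\le\frac{3\Delta V/2+U}{K}.$$

*Proof.* Let $q^\circ$ inject $1$ at $s$ and withdraw $\phi$ at $u$ and $1-\phi$ at $w$. Then $H_eq^\circ=0$, and $|H_\ell q^\circ|\le1$ by (1). Thus $\pm Kq^\circ\in\mathcal P$, and funding gives $K|\pi^\top q^\circ|\le\mathrm{Rev}$.

Real-time flows are at most $V/2<K$, so $P(\omega)\pm\eta q^\circ\in\mathcal P$ for small $\eta$. By (3b), $\Pi(\omega)^\top q^\circ=0$. Hence
$$\pi^\top q^\circ=M^\top q^\circ=\phi(M_w-M_u)-(M_w-M_s).$$

The ISO's revenue and the players' profits add up to the expected social surplus. This is at most $3\Delta V/2$, because at most $V/2$ units are traded and each yields at most $3\Delta$. The profits total at least $-U$, so $\mathrm{Rev}\le3\Delta V/2+U$. $\square$

A *mirror market* has *main* players at $s$. For each of them there is a main player at $w$ with range $-I_k$, availability distributed as $-A_k$, and deviation cost $y\mapsto R_k(-y)$. It may also have *auxiliary* players at any nodes, with total capacity $V_0$. All availabilities are independent. Let $\bar y$ be the expected total availability of the main players at $s$, and define
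$$v_k(x)=M_kx-\mathbb E[R_k(A_k-x)].$$

**Lemma 4.** *Consider a sequence of mirror markets with fixed $\Delta$ and fixed susceptances. Suppose that $\max_kc_k=o(V)$, that $V_0=o(V)$, and that $|\bar y|+\kappa V\le F/a$ for a fixed $\kappa>0$. Then, uniformly over outcomes, the probability of real-time congestion tends to zero, and*
$$\sum_k\big[v_k(x_k')-v_k(x_k)\big]\le\Lambda+o(V)\qquad\text{for all choices }x_k'\in I_k. \tag{10}$$

*Proof.* Fix $0<\eta<\kappa/3$. The total main availabilities at $s$ and $w$ have variance $o(V^2)$. With probability tending to one, they are therefore within $\eta V$ of $\bar y$ and $-\bar y$.

In such a scenario, drop the line limits from the real-time problem. No solution curtails both a supplier and a consumer, because trading more between them gains $3\Delta$ per unit and adds at most $2\Delta$ in deviation costs. The differences $A_k-X_k$ thus have a common sign, and balance gives
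$$\sum_k|A_k-X_k|=\Big|\sum_kA_k\Big|\le2\eta V+V_0.$$
The absolute flow on $e$ is then at most $a(|\bar y|+3\eta V)+2V_0$, which is eventually less than $F$. The other flows are less than $K$. Hence the relaxed problem has the same solutions as the real-time problem, and no line is congested.

In every scenario $\sum_k|A_k-X_k|\le V$. Since $\eta$ is arbitrary, $\sum_k\mathbb E|A_k-X_k|=o(V)$.

Now change $x_k$ to $x_k'$ and keep $X_k$ fixed. This raises the profit (4) by at least $v_k(x_k')-v_k(x_k)-2\Delta\,\mathbb E|A_k-X_k|$. Summing over $k$ proves (10). $\square$

**Theorem 2.** *Fix a connected graph with a cycle, $\Delta>0$, $\tau\in[1/2,1]$, $1\le\rho<\nu/2$, and $\varepsilon>0$. There are susceptances, ratings, and a market with parameters $(\Delta,\tau,\nu)$ in which every $\rho$-admissible outcome satisfies*
$$S\ge(\Psi_\tau(\rho,\nu)-\varepsilon)\,\Delta,\qquad M_{\max}\ge(\Psi_\tau(\rho,\nu)-1-\varepsilon)\,\Delta. \tag{11}$$
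*The availabilities are independent, every node has a player, and real-time congestion has probability at most $\varepsilon$.*

*Proof.* If $\Psi_\tau=0$, take all availabilities to be zero. Assume from now on that $\Psi_\tau>0$. By continuity of (5) in $\tau$, we may also assume that $\tau<1$. Normalize $\Delta=1$ and $V=2$, so that $F=2/\nu$.

*Step 1: The markets.* Take numbers $r,\gamma,\zeta$ with
$$r>2/\nu,\qquad\rho r<\gamma<1,\qquad0<\zeta<\tau,\qquad|\gamma-\zeta|<r. \tag{12}$$
Put $\beta=1-\zeta/\tau$ and $a=F/r<1$. Choose $h\in(a,1)$, and apply Lemma 2 with $\phi=a/h$.

The main players at $s$ are $m$ suppliers of capacity $\gamma/(m+1)$ and $m$ consumers of capacity $(1-\gamma)/(m+1)$. Each has $\Delta_k^+=1$ and $\Delta_k^-=(1-\tau)/\tau$. Its availability is the lower endpoint of $I_k$ with probability $\zeta$, and the upper endpoint otherwise. Mirror these players at $w$.

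Divide the remaining capacity $2/(m+1)$ among auxiliary players, with at least one at each node. Give them deterministic availabilities and symmetric incremental bids of at most $1$.

We have $|\bar y|\le|\gamma-\zeta|<r=F/a$, so Lemma 4 applies as $m\to\infty$.

*Step 2: The distortions at $s$ and $w$.* For a main player at $s$, the function $v_k$ is affine on $I_k$, with slope
$$M_s+(1-\zeta)-\zeta(1-\tau)/\tau=M_s+\beta.$$
At $w$ the slope is $M_w-\beta$.

Let $T_s$ and $T_w$ be the total day-ahead injections of the main players at the two nodes. Balance gives $T_w=-T_s+o(1)$, and the flow on $e$ is $aT_s+o(1)$. In a $\rho$-deliverable outcome, both $T_s$ and $-T_w$ are therefore at most $\rho r+o(1)$.

The upper endpoints of the main players at $s$ sum to $\gamma-o(1)$, and the lower endpoints at $w$ sum to $-\gamma+o(1)$. In (10), move the former players to their upper endpoints if $M_s>-\beta$, and move the latter to their lower endpoints if $M_w<\beta$. This gives
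$$(\gamma-\rho r-o(1))\,\big[(M_s+\beta)_++(\beta-M_w)_+\big]\le\Lambda+o(1). \tag{13}$$
When $\Lambda=0$, it follows that
$$M_s\le-\beta+o(1),\qquad M_w\ge\beta-o(1). \tag{14}$$

*Step 3: The distortion at $u$.* In an admissible outcome $U=0$. Put $D=M_w-M_s$. Lemma 3 and (14) give
$$S\ge M_w-M_u\ge\frac{D-3/K}{\phi}\ge\frac{2\beta-3/K}{\phi}-o(1).$$
Since $-M_u=(M_w-M_u)-D-M_s$ and $\phi<1$, they also give
$$-M_u\ge\Big(\frac1\phi-1\Big)D-M_s-\frac3{K\phi}\ge\frac{2\beta-3/K}{\phi}-\beta-o(1).$$
As $h\to1$ and $K\to\infty$, the quantity $(2\beta-3/K)/\phi$ tends to $2\beta/a=\nu r\beta$.

*Step 4: The parameters.* Choose $r\in(2/\nu,1/\rho)$ that nearly attains (5) and satisfies $(\rho-1)r<\tau$. For small $\delta>0$, set
$$\gamma=\rho r+\delta/2,\qquad\zeta=(\rho-1)r+\delta.$$
Then (12) holds, and $\nu r\beta\to\nu r(1-(\rho-1)r/\tau)$ as $\delta\to0$. Fix $r$ and $\delta$ first, then $h$ and $K$, and finally $m$. Since $\beta<1$, this proves (11). $\square$

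Lemma 1 and Theorems 1 and 2 give the exact trade-off.

**Corollary 1.** *Fix a connected graph with a cycle and $1\le\rho<\nu/2$. Let $S^*$ be the supremum, over susceptances, ratings, and markets with parameters $(\Delta,\tau,\nu)$, of the infimum of $S$ over $\rho$-admissible outcomes. For unrestricted incremental bids ($\tau=1$),*
$$\frac{S^*}\Delta=\begin{cases}\nu/\rho^2,&\rho\le2,\\ \nu/(4(\rho-1)),&2\le\rho\le1+\nu/4,\\ 2-4(\rho-1)/\nu,&\rho\ge1+\nu/4.\end{cases}$$
*For symmetric incremental bids ($\tau=1/2$),*
$$\frac{S^*}\Delta=\begin{cases}\nu(2-\rho)/\rho^2,&\rho\le4/3,\\ \nu/(8(\rho-1)),&4/3\le\rho\le1+\nu/8.\end{cases}$$
*In these ranges, the corresponding worst-case value of $M_{\max}$ is within $\Delta$ of $S^*$.*

A guarantee $M_{\max}=O(\Delta)$ thus requires an overload factor proportional to $\nu$. With $\nu=100$ and symmetric bids, the worst-case spread is $100\Delta$ without overload. It is still $12.5\Delta$ when every line may be scheduled at twice its rating.

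The lower bound does not rely on $\Lambda$ being exactly zero.

**Corollary 2.** *Fix a connected graph with a cycle.*

*(a) The market in Theorem 2 can be chosen so that (11) also holds for every outcome that has zero uplift, funds transmission rights, and has quantities optimal for $\mathrm{SC}(\rho)$.*

*(b) If $\nu>20\rho$, there is a market with parameters $(\Delta,1/2,\nu)$ and all ratings at most $16V$ in which every $\rho$-deliverable outcome that funds transmission rights and has $\Lambda\le\Delta V/32$ satisfies $S\ge\Delta\nu/(50\rho)$.*

*Proof.* (a) Include an auxiliary consumer at $s$ and an auxiliary supplier at $w$. Give both zero availability and symmetric incremental bids $\beta'\in(0,\beta)$. For large $m$, Lemma 1 and (14) show that the dual prices of $\mathrm{SC}(\rho)$ have $M_s<-\beta'$ and $M_w>\beta'$. Both players are therefore scheduled at full capacity in every optimal solution.

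Under any other prices, zero uplift for these two players forces $M_s\le-\beta'$ and $M_w\ge\beta'$. Repeat Step 3 with $\beta'$, chosen close to $\beta$.

(b) In Step 1 take $\tau=1/2$, $\gamma=\zeta=1/4$, $r=1/(8\rho)$, $h=4/5$, and $K=32$. Then $\beta=1/2$ and $\phi=20\rho/\nu$. Since $U\le\Lambda\le1/16$, inequality (13) gives $M_w-M_s\ge1/2-o(1)$. The right side in Lemma 3 is at most $(3+1/16)/32<1/10$. Hence $\phi S\ge2/5$ for large $m$. $\square$

### 5.3. General Deviation Costs

We next ask whether a different bid format avoids the conflict. Let $R:\mathbb R\to\mathbb R$ be convex, with $R(0)=0$ and $R(y)>0$ for $y\ne0$. Let $\Delta$ be its Lipschitz constant on $[-1,1]$.

In an *$R$-market*, all capacities are at most $1$, and each player incurs $R$ of the change in its production or consumption. That is, $R_k(y)=R(y)$ for suppliers and $R_k(y)=R(-y)$ for consumers. Part (a) below is the known behavior of quadratic costs (compare Khazaei et al. 2017). Part (b) is its converse.

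**Theorem 3.** *(a) If $R$ is a multiple of $y^2$ on $[-1,1]$, every $R$-market has a $1$-admissible outcome with $M=0$.*

*(b) Otherwise there are constants $c_R,C_R>0$, depending only on $R$, with the following property. For every connected graph with a cycle, every $\rho\ge1$, and every $\nu>C_R\rho$, there are susceptances, ratings, and an $R$-market with $V/F=\nu$ in which all $\rho$-admissible outcomes have $S\ge c_R\,\nu/\rho$.*

*(c) In every $R$-market, the primal-dual solutions of $\mathrm{SC}(\rho)$ have $S\le\Delta\nu/\rho$.*

*Proof.* (a) Minimize expected cost subject only to $x_k\in I_k$ and the real-time constraints. Let $\Pi$ be the real-time prices and put $\pi=\mathbb E[\Pi]$. Optimality gives $x_k=\mathbb E[X_k]$, so $p=\mathbb E[P]\in\mathcal P$. Separability of the Lagrange function gives (3) and $\Lambda=0$. Inequality (7) holds with $M=0$.

(b) For $0<b<c\le1$, let $\xi\in\{0,c\}$ be a random variable with mean $b$, and put $J(x)=\mathbb E[R(\xi-x)]$. We claim that, for some $b$ and $c$, the point $b$ does not minimize $J$ on $[0,c]$.

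Suppose otherwise. Take $y,y'>0$ with $y+y'\le1$ such that $R$ is differentiable at $y$ and at $-y'$. With $c=y+y'$ and $b=y'$, the condition $J'(b)=0$ reads
$$R'(y)/y=R'(-y')/(-y').$$
Any two differentiability points in $(0,1)$ can be paired with a common small $y'$, and similarly for $(-1,0)$. Thus $R'(y)/y$ is constant almost everywhere on $(-1,1)$. Then $R$ is a multiple of $y^2$ on $[-1,1]$, a contradiction.

Fix such $b$ and $c$. By convexity, there are $\sigma\in\{-1,1\}$ and $\delta>0$ such that $b+3\sigma\delta\in[0,c]$ and
$$\beta:=\frac1\delta\min\big\{J(b+2\sigma\delta)-J(b+3\sigma\delta),\ R(-\sigma\delta)\big\}>0.$$

At $s$, place $m$ suppliers whose availabilities are independent copies of $\xi$, and $m$ consumers with constant availability $-b$. Give all of them capacity $c$, and mirror them at $w$. Then $V=4mc$ and $\bar y=0$. Set
$$C_R=8c/\delta,\qquad F=V/\nu,\qquad h=1/2,\qquad\phi=C_R\,\rho/\nu,\qquad K=V\max\{1,3\Delta/\beta\}.$$
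Since $F/a=m\delta/\rho$, Lemma 4 applies as $m\to\infty$.

Consider a $\rho$-admissible outcome. Let $\bar g$ and $\bar d$ be the average day-ahead production and consumption at $s$. Deliverability gives $|\bar g-\bar d|\le\delta$. Each $v_k$ is concave, so by Jensen's inequality and (10), moving a group's average to any feasible point increases $v_k$ by at most $o(1)$. There are two cases.

- If $\sigma(\bar g-b)\le2\delta$, move $\bar g$ to $b+3\sigma\delta$, a distance $L\ge\delta$. By convexity of $J$, the gain is at least $L(\sigma M_s+\beta)$.
- Otherwise $L:=\sigma(\bar d-b)\ge\delta$. Move $\bar d$ to $b$. The gain is $\sigma M_sL+R(-\sigma L)$, which is at least $L(\sigma M_s+\beta)$ by convexity of $R$.

In both cases $\sigma M_s\le-\beta+o(1)$. The mirrored argument gives $\sigma M_w\ge\beta-o(1)$. The right side in Lemma 3 is at most $\beta/2$, so $\phi S\ge\beta$ for large $m$. Take $c_R=\beta/C_R$.

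(c) Comparing $x_k$ with $0$ in (4), with $X_k$ fixed, gives $-M_kx_k\le\Delta c_k$. Apply (6) with $t=0$. $\square$

### 5.4. Radial Networks and Unfunded Rights

We return to the costs (2) and show that the lower bound needs both a loop and the funding requirement.

**Theorem 4.** *Every market whose incremental bids are at most $\Delta$ has a $1$-deliverable outcome with $\Lambda=0$, $\mathrm{Rev}\ge0$, and $M_{\max}\le\Delta$. If the network is a tree, this outcome also funds transmission rights.*

*Proof.* Take a primal-dual solution of $\mathrm{SC}(1)$. Let $\tilde M_n$ be the projection of $M_n$ onto $[-\Delta,\Delta]$, and replace $\pi$ by $\mathbb E[\Pi]+\tilde M$.

Suppose that $M_n>\Delta$. Every player at $n$ is at its upper endpoint. At the new price, (4) is still nondecreasing in $x_k$ for every $X_k$, and at the upper endpoint it has changed by a constant. The player's quantities therefore remain optimal. Moreover, $p_n\ge0$, so the ISO's revenue does not decrease. The case $M_n<-\Delta$ is symmetric.

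On a tree, the line flows can be chosen independently of one another. Hence $p$ maximizes $-M^\top q$ over $\mathcal P$ exactly when each line with unequal distortions at its ends is saturated toward the larger one. The projection is monotone, so this condition also holds for $\tilde M$. Inequality (7) then applies. $\square$

## 6. Case Studies

### 6.1. System I

This system shows that day-ahead limits are not redundant in the formulation of Zavala et al. (2017). A single node has three suppliers, each with capacity $50$, bid $10$, and symmetric incremental bid $1$. There are three equally likely scenarios. In scenario $i$, supplier $i$ is unavailable and the other two are fully available. One consumer has installed capacity and demand $100$, bid $1000$, and symmetric incremental bid $0.001$.

For every day-ahead schedule, the real-time market serves all $100$ units. Without day-ahead limits, the suppliers' quantities $g_i$ therefore minimize
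$$\sum_{i=1}^3\Big(\tfrac23|50-g_i|+\tfrac13|g_i|\Big)+0.001\,\Big|100-\sum_{i=1}^3g_i\Big|.$$
This function is strictly decreasing in each $g_i$ below $50$ and strictly increasing above $50$. The unique solution is $g_i=50$. The day-ahead demand is then $150$, although the real-time demand is always $100$. This contradicts their Theorem 3.

Now move the consumer to a second node, joined by a line with rating $110$ and susceptance $50$. Use their flow and angle penalties of $0.001$, with wide angle limits. The last coefficient above becomes $0.00202$, and the solution is unchanged. The day-ahead flow of $150$ exceeds the rating, which contradicts their Theorem 7.

The proofs of these two theorems examine only the extreme values of the distortion, and each extreme yields only one of the two claimed inequalities.

### 6.2. System II

This system shows the amplification with three scenarios. Take the triangle $s,u,w$ with reactance $1$ on lines $sw$ and $uw$ and reactance $N-2$ on line $su$, where $N>2$. Then $a=1/N$ and $\phi=1/(N-1)$. Line $uw$ has rating $110/N$, and the other two have rating $300$.

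Place the three suppliers of System I at $s$. At $w$, place three consumers with capacity $50$, bid $1000$, and symmetric incremental bid $1$. In scenario $i$, consumer $i$ is absent and the other two demand $50$ each. The real-time transfer is always $100$, so no line is congested and real-time prices are uniform.

A $1$-deliverable schedule transfers at most $110$, which leaves some supplier and some consumer below capacity. The condition $\Lambda=0$ then forces $M_s\le-1/3$ and $M_w\ge1/3$.

With uniform real-time prices, funding means that $p$ maximizes $-M^\top q$ over $\mathcal P$. Since $p\pm\eta q^\circ\in\mathcal P$ for small $\eta$, we have $M^\top q^\circ=0$. Every $1$-admissible outcome therefore has
$$S\ge M_w-M_u=(N-1)(M_w-M_s)\ge\tfrac23(N-1),$$
although every incremental bid equals $1$.

## 7. Conclusions and Future Work

On networks with loops, an admissible design cannot guarantee both a deliverable day-ahead schedule and distortions of the order of the incremental bids. For unrestricted incremental bids, Corollary 1 gives the exact worst-case spread at every overload factor $1\le\rho<\nu/2$. Stochastic clearing with scaled day-ahead line limits attains it.

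Several questions remain. For $\tau<1$ and $\rho>1+\tau\nu/4$, we have proved only that $\Psi_\tau\Delta$ is a lower bound. Our constructions choose the susceptances and ratings, so a given grid may admit a much better guarantee. Finally, designs that alter real-time prices, for example through substantial flow penalties, fall outside Definition 1. It would be useful to know how much real-time mispricing they need in order to avoid the bound.

## References

Ariyarathne S, Gangammanavar H (2023) New formulations and pricing mechanisms for stochastic electricity market clearing problem. Preprint, Optimization Online.

Baker K, Gangammanavar H (2024) Locational marginal prices obey DC circuit laws. arXiv:2403.19032.

Bjørndal E, Bjørndal M, Midthun K, Zakeri G (2016) Congestion management in a stochastic dispatch model for electricity markets. Discussion Paper 2016/12, Norwegian School of Economics.

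Cory-Wright R, Philpott A, Zakeri G (2018) Payment mechanisms for electricity markets with uncertain supply. *Oper. Res. Lett.* 46(1).

Hogan WW (1992) Contract networks for electric power transmission. *J. Regulatory Econom.* 4(3).

Kazempour J, Pinson P, Hobbs BF (2018) A stochastic market design with revenue adequacy and cost recovery by scenario: Benefits and costs. *IEEE Trans. Power Systems* 33(4).

Khazaei J, Zakeri G, Oren SS (2017) Single and multisettlement approaches to market clearing under demand uncertainty. *Oper. Res.* 65(5).

Morales JM, Pineda S (2017) On the inefficiency of the merit order in forward electricity markets with uncertain supply. *Eur. J. Oper. Res.* 261(2). arXiv:1507.06092.

Philpott A, Pritchard G (2004) Financial transmission rights in convex pool markets. *Oper. Res. Lett.* 32(2).

Pritchard G, Zakeri G, Philpott A (2010) A single-settlement, energy-only electric power market for unpredictable and intermittent participants. *Oper. Res.* 58(4).

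Savage LJ (1971) Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* 66(336).

Wu F, Varaiya P, Spiller P, Oren S (1996) Folk theorems on transmission access: Proofs and counterexamples. *J. Regulatory Econom.* 10(1).

Zakeri G, Pritchard G, Bjørndal M, Bjørndal E (2019) Pricing wind: A revenue adequate, cost recovering uniform price auction for electricity markets with intermittent generation. *INFORMS J. Optim.* 1(1).

Zavala VM, Kim K, Anitescu M, Birge J (2017) A stochastic electricity market clearing formulation with consistent pricing properties. *Oper. Res.* 65(3). Preprint arXiv:1510.08335 (2015).
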